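\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Gaussian Identity Testing Against Log-Concave Alternatives\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given samples from a log-concave distribution $p$ on $\R^d$, we want to decide whether
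(i) $p=\cN(0,I_d)$, or (ii) the relative entropy of $p$ with respect to $\cN(0,I_d)$ is at least $\Delta$.
Earlier work gave a simple and efficient tester for alternatives that have a large mean.
We treat all log-concave alternatives. For $0<\Delta\le d$ we give a tester that uses
$\exp(O(\frac d\Delta\log(2+\Delta)))$ samples, and for $1\le\Delta\le cd/\log d$ we show that
$\exp(\Omega(d/\Delta))$ samples are necessary. We also show that polynomially many samples suffice
if and only if $\Delta=\Omega(d)$, and that testing at any fixed total variation distance in $(0,1)$
takes $2^{\Theta(d)}$ samples.

The analysis gives a sharp higher-order form of the slicing theorem. A log-concave distribution that
has the standard Gaussian moments up to degree $k\ge2$ has relative entropy $O(d/k)$, and this
order is attained for every $k\le cd$.
\end{abstract}

\section{Introduction}

In identity testing, one receives samples from an unknown distribution and must decide whether it equals a
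given reference distribution or is far from it. On a continuous domain this requires a structural
assumption, and log-concavity is one of the standard choices. On the line, it makes identity testing
possible with $\widetilde O(\epsilon^{-9/4})$ samples at total variation distance $\epsilon$~\cite{DKN15}.
In $\R^d$, \emph{learning} a log-concave distribution to constant accuracy takes exponentially many
samples~\cite{KDR19}.

Testing can be far cheaper than learning, and two results suggest that this might happen here.
Let the reference be $\gamma=\cN(0,I_d)$. Diakonikolas, Kane and Pensia~\cite{DKP22}, simplifying and
extending~\cite{CCKLW21}, detect every log-concave alternative whose mean has norm at least $\epsilon$
with $O(\max(1,\sqrt d/\epsilon^2))$ samples. De, Nadimpalli and Servedio~\cite{DNS23} use that tester
in an algorithm that detects every convex truncation of $\gamma$ at total variation distance $\epsilon$
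with $O(d/\epsilon^2)$ samples.

We ask what happens when the alternative may depart from $\gamma$ in any way that log-concavity allows.
Write $D(p)=\int\log(dp/d\gamma)\,dp$ for the relative entropy, with $D(p)=\infty$ if $p$ has no density.
A distribution with mean $\mu$ has $D(p)\ge|\mu|^2/2$. The following problem with $\Delta=\epsilon^2/2$
therefore includes all the alternatives of~\cite{DKP22}.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Problem:} Log-Concave-Gaussian-Testing

\smallskip
\textbf{Input:} $\Delta>0$ and i.i.d.\ samples from a distribution $p$ on $\R^d$.

\smallskip
\textbf{Output:} With probability at least $2/3$,
\begin{itemize}
\item (Completeness) ``ACCEPT'' if $p=\gamma$;
\item (Soundness) ``REJECT'' if $p$ is log-concave and $D(p)\ge\Delta$.
\end{itemize}}}

\paragraph{Approach of \cite{DKP22}}
Their statistic is the inner product of two independent sample means. It is small under the null by a
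variance calculation, and it is unlikely to be small under the alternative by the Carbery--Wright inequality.
One can form the same statistic after applying a nonlinear feature map. The difficulty is then geometric:
we need to know which features must change when $D(p)$ is large.

For features of degree two, the answer is the slicing theorem of Klartag and Lehec~\cite{KL25},
which builds on~\cite{Gua24}. In its entropic form~\cite{BM11}, it says that a log-concave $p$ with mean
zero and identity covariance has $D(p)\le Cd$. It gives no information at separations below $Cd$.
In the other direction, Eldan~\cite{Eld09} showed that polynomially many random points do not determine the
volume of a convex body. In that lower bound both hypotheses are random bodies, whereas our null is
a single known distribution.

\paragraph{Our Results}
Throughout, $c$ and $C$ denote positive absolute constants.

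\begin{theorem}\label{thm:upper}
For every $0<\Delta\le d$, Algorithm~\ref{alg} solves Log-Concave-Gaussian-Testing with $2n$ samples
and $O(n^2d)$ arithmetic operations, where
\[
n=\exp\Big(O\Big(\frac d\Delta\log(2+\Delta)\Big)\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Every tester for Log-Concave-Gaussian-Testing obeys the following bounds.
\begin{enumerate}
\item[(a)] For all large $d$ and $1\le\Delta\le cd/\log d$, it needs $\exp(cd/\Delta)$ samples.
\item[(b)] For every $b>0$ there is $\delta>0$ such that, for all large $d$ and $\Delta=\delta d$, it needs $d^{\,b}$ samples.
\end{enumerate}
Both bounds remain valid if the alternative is also promised to satisfy $\TV(p,\gamma)\ge1-e^{-\Delta}$.
\end{theorem}

The problem only becomes easier as $\Delta$ grows. Together with Pinsker's inequality, the two theorems
therefore give the following.

\begin{corollary}
Log-Concave-Gaussian-Testing can be solved with $\mathrm{poly}(d)$ samples if and only if $\Delta=\Omega(d)$,
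and in that case it can be solved in polynomial time. For every fixed $\epsilon\in(0,1)$, distinguishing
$\gamma$ from the log-concave distributions with $\TV(p,\gamma)\ge\epsilon$ has sample complexity $2^{\Theta(d)}$.
\end{corollary}

Soundness rests on a bound on how much relative entropy Gaussian noise can hide. For $t>0$, let $p^{(t)}$
be the law of $(\sqrt t\,X+G)/\sqrt{1+t}$, where $X\sim p$ and $G\sim\gamma$ are independent.

\begin{theorem}\label{thm:structure}
There is an absolute constant $C_0\ge1$ with the following property. If $p$ is log-concave on $\R^d$,
$\kappa\ge1$, $0<t\le1/2$, and $\TV(p^{(t)},\gamma)\le(t^\kappa/d)^{C_0}$, then $D(p)\le C_0\,d/\kappa$.
\end{theorem}

This extends the slicing theorem from two moments to any number of moments, at the optimal rate.

\begin{theorem}\label{thm:moments}
Let $k\ge2$. If $p$ is log-concave on $\R^d$ and has the same moments of total degree at most $k$ as $\gamma$,
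then $D(p)\le Cd/k$. If $k\le cd$, then some such $p$ has $D(p)\ge cd/k$.
\end{theorem}

The tester takes an inner product of two independent sample means, as in~\cite{DKP22}, but it does so in the
feature space of an exponential kernel. It is thus a maximum mean discrepancy test in the sense of~\cite{GBRSS12}.

\begin{algorithm}[h]
\caption{LogConcaveGaussianTester}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} samples from $p$ on $\R^d$, and $\Delta\in(0,d]$.
\State Set $\kappa=2C_0d/\Delta$, $t=1/(2+\Delta)$ and $\eta=\frac12(t^\kappa/d)^{C_0}$.
\State Set $R^2=2d+4\log(1/\eta)$ and $n=\lceil1200\,e^{tR^2}/\eta^2\rceil$.
\State Let $\mathsf k(x,y)=e^{t\langle x,y\rangle}$ if $|x|,|y|\le R$, and $\mathsf k(x,y)=0$ otherwise.
\State For $i\le n$, draw $X_i,Y_i\sim p$ and generate $X_i',Y_i'\sim\gamma$, all independently.
\State Compute $Z=n^{-2}\sum_{i,j}\big[\mathsf k(X_i,Y_j)-\mathsf k(X_i,Y_j')-\mathsf k(X_i',Y_j)+\mathsf k(X_i',Y_j')\big]$.
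\State \Return ``ACCEPT'' if $|Z|\le\eta^2/2$, and ``REJECT'' otherwise.
\end{algorithmic}
\end{algorithm}

\paragraph{Our Techniques}
The tester can only certify that a very noisy copy of $p$ is close to $\gamma$. We have to carry this
information back to $p$. Stochastic localization expresses $D(p)$ as an integral of an increasing function
$a(t)$ of the signal-to-noise ratio $t$. We study its growth exponent $N(t)=ta'(t)/a(t)$, an analogue of the
frequency function used in parabolic unique continuation~\cite{Poo96}. Log-concavity and Bochner's formula
limit how fast $N$ can decrease. As a result, if $a$ is as small as $t^{C\kappa}$ at one early time, then it stays
small until time of order $\kappa$. A separate argument bounds the entropy revealed after that time by
$O(d/\kappa)$ plus a small fraction of $D(p)$. It uses a third-moment inequality that improves in the
directions where the posterior is nearly Gaussian.

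For the main lower bound, we write $\gamma$ as an average of random log-concave functions, built from
Smith's max-stable process~\cite{Smi90}. Each function is far from $\gamma$, but its values at exponentially
many typical points are almost independent. Poisson constructions of hard convex instances appear
in~\cite{Eld09}.

\begin{remark}
The exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) agree up to a constant factor when $\Delta$ is
constant. In general they differ by a factor $\log(2+\Delta)$, which we do not know how to remove.
Our absolute constants are large and we have not tried to optimize them.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}

\paragraph{Notation and Background}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and we
identify a distribution with its density. The constants $c,C$ may change from line to line. A density $p$ is
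\emph{$t$-strongly log-concave} if $p(x)e^{t|x|^2/2}$ is log-concave. For $t>0$, its covariance is then at most $I/t$
by the Brascamp--Lieb inequality. We use the recently proved Kannan--Lov\'asz--Simonovits conjecture.

\begin{fact}[KLS inequality \cite{BKL26}; see also \cite{BK26}]\label{fact:kls}
There is an absolute constant $C_*$ such that $\mathbf{Var}[f(Y)]\le C_*\E|\nabla f(Y)|^2$ for every smooth $f$ and
every log-concave $Y$ with mean zero and identity covariance.
\end{fact}

We first deduce Theorem~\ref{thm:upper} from Theorem~\ref{thm:structure}, which is proved in the next section.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\log n=O(td+\kappa\log(2+\Delta)+\log d)$. Since $\frac d\Delta\log(2+\Delta)\ge\log(2+d)$ for $\Delta\le d$,
this is the stated bound. The statistic requires $4n^2$ kernel evaluations.

The density of $\cN(\sqrt t\,x,I)$ with respect to $\gamma$ is
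$\ell_x(z)=\exp(\sqrt t\langle x,z\rangle-t|x|^2/2)$, and $\int\ell_x\ell_y\,d\gamma=e^{t\langle x,y\rangle}$.
Hence $\Phi(x)=\one\{|x|\le R\}\,\ell_x\in L^2(\gamma)$ is a feature map for $\mathsf k$. Thus $Z=\langle U,V\rangle$,
where $U=\frac1n\sum_i(\Phi(X_i)-\Phi(X_i'))$ and $V$ is an independent copy of $U$.

Let $\mu=\E U$, and let $\|\cdot\|_2$ be the norm of $L^2(\gamma)$. Then
$\E\|U-\mu\|_2^2\le2e^{tR^2}/n\le\eta^2/600$. By Markov's inequality, with probability at least $2/3$ both
$\|U-\mu\|_2$ and $\|V-\mu\|_2$ are at most $\eta/10$. We work on this event.

\paragraph{Completeness}
If $p=\gamma$, then $\mu=0$ and $|Z|\le\eta^2/100$.

\paragraph{Soundness}
Let $p$ be log-concave with $D(p)\ge\Delta$, and suppose that $\|\mu\|_2<\eta$. We have
$\gamma(|x|>R)\le2^{d/2}e^{-R^2/4}\le\eta$. Since $\langle\mu,1\rangle=p(|x|\le R)-\gamma(|x|\le R)$,
also $p(|x|>R)\le2\eta$. As $\gamma^{(t)}=\gamma$, it follows that
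\[
2\TV(p^{(t)},\gamma)=\big\|\E_{X\sim p}\ell_X-\E_{X\sim\gamma}\ell_X\big\|_{L^1(\gamma)}\le\|\mu\|_2+3\eta\le4\eta .
\]
Theorem~\ref{thm:structure} gives $D(p)\le C_0d/\kappa=\Delta/2$, a contradiction. So $\|\mu\|_2\ge\eta$, and
\[
Z\ge\|\mu\|_2^2-\eta\|\mu\|_2/5-\eta^2/100>\eta^2/2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:structure}}

\paragraph{Third Moments}
The case $t=0$ of the next lemma is due to Letwin~\cite{Let26}. We obtain the extra factor from Bochner's
formula, which we use as in Klartag's improved Lichnerowicz inequality~\cite{Kla23}. Put $K=4C_*$.

\begin{lemma}\label{lem:third}
Let $X$ have a $t$-strongly log-concave density, $t\ge0$, with covariance $A$. Let $Y=A^{-1/2}(X-\E X)$.
For every unit vector $u$,
\[
\big\|\E[\langle Y,u\rangle YY^\top]\big\|_F^2\le K\,(1-t\langle Au,u\rangle).
\]
\end{lemma}

\begin{proof}
Convolution with $\cN(0,\delta I)$ gives a smooth, positive, $t/(1+t\delta)$-strongly log-concave density.
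Letting $\delta\to0$, we may assume that $Y$ has density $e^{-V}$ with $V$ smooth and $\nabla^2V\succeq tA$.

Let $\cL f=\tr\nabla^2f-\langle\nabla V,\nabla f\rangle$. The functions $\cL f$ with $f\in C_c^\infty$ are dense
among the mean-zero functions in $L^2(e^{-V})$~\cite{CFM04}. Choose $f_j\in C_c^\infty$ with
$-\cL f_j\to\langle\cdot,u\rangle$. Integration by parts gives $\E\nabla f_j=-\E[Y\cL f_j]\to u$.
By Bochner's formula and Jensen's inequality,
\[
\E(\cL f_j)^2=\E\|\nabla^2f_j\|_F^2+\E\langle\nabla^2V\,\nabla f_j,\nabla f_j\rangle
\ge\E\|\nabla^2f_j\|_F^2+t\langle A\,\E\nabla f_j,\E\nabla f_j\rangle .
\]
Hence $\limsup_j\E\|\nabla^2f_j\|_F^2\le1-t\langle Au,u\rangle$. For a symmetric matrix $M$, Fact~\ref{fact:kls} gives
\[
-\E[(\cL f_j)\,Y^\top MY]=2\E\langle\nabla f_j-\E\nabla f_j,MY\rangle
\le2\big(C_*\E\|\nabla^2f_j\|_F^2\big)^{1/2}\|M\|_F .
\]
Let $j\to\infty$ and maximize over $\|M\|_F=1$.
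\end{proof}

\paragraph{Stochastic Localization}
Until the last paragraph of this section, $X\sim p$ is log-concave and
\begin{equation}\label{eq:normal}
\Cov(X)\succeq I/2,\qquad \E|X|^2\le2d .
\end{equation}
In particular $p$ has a bounded density, and $D:=D(p)$ is finite.

Let $\theta_t=tX+W_t$, where $W$ is an independent Brownian motion. Given $\theta_t$, the density of $X$ is
proportional to $p(x)e^{\langle\theta_t,x\rangle-t|x|^2/2}$, so it is $t$-strongly log-concave. Denote its mean,
covariance and third central moment tensor by $m_t$, $A_t$ and $T_t$. We often omit the subscript $t$.
The equations of stochastic localization~\cite{Eld13,KL24} state that, for a Brownian motion $B$,
\[
d\theta=m\,dt+dB,\qquad dm=A\,dB,\qquad dA_{ij}=\sum_kT_{ijk}\,dB_k-(A^2)_{ij}\,dt .
\]
Define
\[
\Gamma=(1+t)A,\qquad H=\Gamma-I,\qquad v=(1+t)m-\theta,
\]
\[
a(t)=\E|v|^2,\qquad q(t)=\E\tr H^2,\qquad r(t)=\E\tr(AH^2).
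\]
Then $dv=H\,dB$ and $dH=(1+t)T\,dB-AH\,dt$. Consequently $a$ is nondecreasing and $C^2$ on $(0,\infty)$, with
\begin{equation}\label{eq:derivs}
a'=q,\qquad q'=(1+t)^2\,\E\|T\|_F^2-2r .
\end{equation}
The vector $\theta_t/\sqrt{t(1+t)}$ has law $p^{(t)}$. The score of $\theta_t$ relative to $\cN(0,t(1+t)I)$ is
$v/(1+t)$. De Bruijn's identity therefore takes the form (compare~\cite{EMZ20})
\begin{equation}\label{eq:entropy}
D(p^{(t)})=\frac12\int_0^t\frac{a(s)}{(1+s)^2}\,ds,\qquad D=\frac12\int_0^\infty\frac{a(s)}{(1+s)^2}\,ds .
\end{equation}

As in~\cite{Gua24}, we control the spectrum through test functions. Work in an eigenbasis of $A$, with
eigenvalues $\lambda_i\in(0,1/t]$. Put $g_i=(1+t)\lambda_i$ and $S_{ijk}=T_{ijk}/\sqrt{\lambda_i\lambda_j\lambda_k}$.
The tensor $S$ is symmetric, and Lemma~\ref{lem:third} gives
\begin{equation}\label{eq:S}
\sum_{i,j}S_{ijk}^2\le K(1-t\lambda_k)\le K\qquad\text{for every }k .
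\end{equation}
For $f\in C^2(0,\infty)$, let $f'[x,y]$ be the average of $f''$ between $x$ and $y$. By It\^o's formula, the drift
of $\tr f(\Gamma)$ is
\begin{equation}\label{eq:ito}
-\sum_i\lambda_i(g_i-1)f'(g_i)+\frac12\sum_{i,j,k}g_ig_j\,f'[g_i,g_j]\,\lambda_kS_{ijk}^2 .
\end{equation}
For each $f$ used below, $xf'(x)$ is bounded near zero and grows polynomially. By~\eqref{eq:S} and the finiteness
of all moments of $X$, the stochastic integrals are then true martingales.

\paragraph{Propagation of Smallness}
Where $a(t)>0$, define $N(t)=tq(t)/a(t)$.

\begin{lemma}\label{lem:freq}
$N'\ge-tr/a$. In particular, $N'\ge-N/t$.
\end{lemma}

\begin{proof}
Fix $t>0$, and let $e^{-V}$ be the density of $\theta_t$. Differentiation in $\theta$ gives
\[
\nabla^2V=I/t-A,\qquad \nabla v=H,\qquad \nabla^2v=(1+t)T.
\]
Let $\cL=\tr\nabla^2-\langle\nabla V,\nabla\rangle$ act on each coordinate of $v$. All derivatives of $v$ of
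positive order are bounded, and $\nabla V$ grows at most linearly, so we may integrate by parts.
This gives $q=-\E\langle v,\cL v\rangle$. Bochner's formula and~\eqref{eq:derivs} give
\[
\E|\cL v|^2=(1+t)^2\,\E\|T\|_F^2+\E\tr\big((I/t-A)H^2\big)=q'+q/t+r .
\]
By Cauchy--Schwarz, $q^2\le a\,(q'+q/t+r)$. Therefore $N'=\frac ta\,(q/t+q'-q^2/a)\ge-tr/a$.
Finally, $A\preceq I/t$ gives $r\le q/t$.
\end{proof}

The bound $r\le q/t$ loses too much at small times. To improve it, let $\psi(x)=(x-2)_+^3$ and
$b(t)=\E\tr\psi(\Gamma)$.

\begin{lemma}\label{lem:large}
We have $r\le34q+4b$. There is an absolute constant $M$ such that, for $0<t_0\le t\le1$,
\[
b(t)\le C\Big(\frac t{t_0}\Big)^{M}\frac{a(t_0)}{t_0^2}+C\,\frac{a(t)}t+C\,t^M\int_{t_0}^t\frac{a(s)}{s^{M+2}}\,ds .
\]
\end{lemma}

\begin{proof}
Let $\bar\psi(x)=x^3\one\{x>2\}$, so that $\bar\psi(x)\le4\psi(x)+32(x-1)^2$. The first claim follows from
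$\lambda_i(g_i-1)^2\le2(g_i-1)^2+\bar\psi(g_i)$.

For $f=\psi$, the first term of~\eqref{eq:ito} is nonpositive, and $xy\,\psi'[x,y]\le6\bar\psi(x)+6\bar\psi(y)$.
Using~\eqref{eq:S} and $\lambda_k\le1/t$, we get $b'\le M(b+q)/t$ with $M=192K$. Hence, for $0<u\le t$,
\begin{equation}\label{eq:gronwall}
b(t)\le(t/u)^Mb(u)+Mt^M\int_u^ts^{-M-1}q(s)\,ds .
\end{equation}
Since $a'=q$, some $u\in[t_0/2,t_0]$ has $q(u)\le2a(t_0)/t_0$. At time $u$ we have $g_i-1\le1/u$, so
$b(u)\le q(u)/u$. Applying~\eqref{eq:gronwall} on $[u,t_0]$ gives $b(t_0)\le Ca(t_0)/t_0^2$.
Now apply~\eqref{eq:gronwall} on $[t_0,t]$ and integrate by parts.
\end{proof}

Write $\rho(t)=t/(1+t)$.

\begin{lemma}\label{lem:propagate}
There are absolute constants $C_1,\kappa_0\ge2$ such that the following holds. Suppose that $\kappa\ge\kappa_0$,
$0<t_0\le1$ and $a(t_0)\le\rho(t_0)^{C_1\kappa}$. Then
\[
a(t)\le(1+11\kappa D)\,\rho(t)^\kappa\qquad\text{for all }t\in[t_0,\kappa].
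\]
\end{lemma}

\begin{proof}
We compare $a$ with the barrier
\[
w(t)=\exp\Big(-\kappa\int_t^\infty\frac{\omega(s)}s\,ds\Big),\qquad \omega(s)=\frac{e^{144/(1+s)}}{1+s}.
\]
The derivative $(\log\omega)'=-\frac1{1+s}-\frac{144}{(1+s)^2}$ is less than $-36$ on $(0,1]$ and less than
$-1/s$ on $[1,\infty)$. From $1\le(1+s)\omega(s)\le e^{144}$ we get
\begin{equation}\label{eq:barrier}
\rho(t)^{e^{144}\kappa}\le w(t)\le\rho(t)^\kappa,\qquad
\frac{w(s)}{w(t)}\le\Big(\frac{\rho(s)}{\rho(t)}\Big)^\kappa\quad(s\le t).
\end{equation}
Also $\omega\ge1$ on $(0,1]$, so $w(s)/w(t)\le(s/t)^\kappa$ for $s\le t\le1$. Taking $C_1=e^{144}+1$, the
hypothesis gives $a(t_0)\le t_0w(t_0)$.

Suppose that the maximum of $a/w$ on $[t_0,\kappa]$ exceeds $1$ and is attained at an interior point $t$.
The first and second derivative tests for $\log(a/w)$ give
\begin{equation}\label{eq:touch}
N(t)=\kappa\omega(t),\qquad N'(t)/N(t)\le(\log\omega)'(t).
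\end{equation}
If $t\ge1$, this contradicts $N'\ge-N/t$.

If $t<1$, maximality gives $a(s)\le a(t)(s/t)^\kappa$ for $s\in[t_0,t]$. Since $w(t)\le a(t)$, we also have
$a(t_0)\le t_0\,a(t)(t_0/t)^\kappa$. For $\kappa\ge M+2$, Lemma~\ref{lem:large} now yields
\[
b(t)\le C\,\frac{a(t)}t\Big[(t_0/t)^{\kappa-M-1}+1+\frac1{\kappa-M-1}\Big]\le3C\,\frac{a(t)}t .
\]
By Lemmas~\ref{lem:freq} and~\ref{lem:large}, $N'(t)\ge-34N(t)-12C$. Since $N(t)\ge\kappa\ge\kappa_0$, this is at
least $-35N(t)$ when $\kappa_0$ is large. That again contradicts~\eqref{eq:touch}.

Thus $a/w\le\max\{1,a(\kappa)/w(\kappa)\}$ on $[t_0,\kappa]$. By~\eqref{eq:barrier} and $\rho(\kappa)^{-\kappa}\le e$,
we obtain $a(t)\le(1+e\,a(\kappa))\rho(t)^\kappa$. Since $a$ is nondecreasing, \eqref{eq:entropy} gives
$a(\kappa)\le2(1+\kappa)D\le4\kappa D$.
\end{proof}

\paragraph{The Remaining Entropy}
We next bound all of $D$ using only the values of $a$ up to a finite time. Klartag and Lehec~\cite{KL26} use the
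evolution of $\log\det A_t$ to prove the slicing theorem. Here the factor $1-t\lambda_k$ in~\eqref{eq:S} lets us
cancel its It\^o term.

\begin{lemma}\label{lem:tail}
For $0<t_0\le1\le t_1$,
\[
D\le C\Big(\frac d{t_1}+d\,a(t_0)+\frac{a(t_1)}{t_1}+\int_{t_0}^{t_1}\frac{a(s)}{s^2}\,ds\Big).
\]
\end{lemma}

\begin{proof}
Let $\sigma(t)=\E\tr(I-tA)$. We have $v=\E[X-W_t\mid\theta_t]$, and the conditional covariance of $X-W_t$ is
$(1+t)^2A$. Hence $a=\E|X|^2+td-(1+t)^2\,\E\tr A$. Rearranging and using~\eqref{eq:normal},
\begin{equation}\label{eq:sigma}
\sigma(t)=\frac{d+t(2d-\E|X|^2)+t\,a(t)}{(1+t)^2},\qquad\text{so}\qquad
\frac{t\,a(t)}{(1+t)^2}\le\sigma(t)\le\frac{2d+a(t)}{1+t}.
\end{equation}
Consider $\Theta(t)=-\E\log\det(tA)+K\sigma(t)$, which is nonnegative. We have $\sigma'=-\E\tr(A-tA^2)$.
Formula~\eqref{eq:ito} with $f=-\log$, together with~\eqref{eq:S}, gives
\[
-\frac{\mathrm d}{\mathrm dt}\,\E\log\det(tA)=-\frac\sigma t+\frac12\,\E\sum_{i,j,k}\lambda_kS_{ijk}^2
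\le-\frac\sigma t+\frac K2\,\E\tr(A-tA^2).
\]
Therefore $\Theta'\le-\sigma/t\le-a/(1+t)^2$. By~\eqref{eq:entropy},
\begin{equation}\label{eq:split}
2D\le a(t_0)+\int_{t_0}^{t_1}\frac{a(s)}{s^2}\,ds+\Theta(t_1).
\end{equation}

To bound $\Theta(t_1)$ we must control the small eigenvalues. Let
$\chi(x)=\int_x^\infty(1-2u)_+^2\,du/u$. This function is $C^2$, nonnegative and nonincreasing. It vanishes on
$[1/2,\infty)$, and $0\le\chi''(x)\le x^{-2}$. At time $t_1$, put $z_i=t_1\lambda_i\in(0,1]$, so that
$z_i\le g_i\le2z_i$. If $z_i\ge1/8$, then $-\log z_i\le8(1-z_i)$. Otherwise $g_i\le1/4$, and
$-\log z_i\le\log(2/g_i)\le C\chi(g_i)$. Hence
\begin{equation}\label{eq:Theta}
\Theta(t_1)\le C\sigma(t_1)+C\,\E\tr\chi(\Gamma_{t_1}).
\end{equation}

For $f=\chi$, the first term of~\eqref{eq:ito} is nonpositive, and
$xy\,\chi'[x,y]\le\one\{x<1/2\}+\one\{y<1/2\}$. So the drift of $\tr\chi(\Gamma)$ is at most $K\|A\|J$, where
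$J=\#\{i:g_i<1/2\}$. We have $J\le4\tr H^2$ and $J\le2d\|H\|_F$. We also have $\|A\|\le1/t$ and
$\|A\|\le1+\|H\|_F$. These give $\|A\|J\le6\min\{d,1/t\}\tr H^2$. By~\eqref{eq:normal}, $\chi(\Gamma_0)=0$. Thus
\[
\E\tr\chi(\Gamma_{t_1})\le Cd\int_0^{t_0}q(s)\,ds+C\int_{t_0}^{t_1}\frac{q(s)}s\,ds
\le C\Big(d\,a(t_0)+\frac{a(t_1)}{t_1}+\int_{t_0}^{t_1}\frac{a(s)}{s^2}\,ds\Big).
\]
Combining this with \eqref{eq:sigma}, \eqref{eq:split} and~\eqref{eq:Theta} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:main}
If $\kappa_0$ is a large enough absolute constant, the hypotheses of Lemma~\ref{lem:propagate} imply $D\le Cd/\kappa$.
\end{lemma}

\begin{proof}
Take $t_1=\kappa/Q$, where $Q\ge1$ is a constant to be chosen and $\kappa_0\ge Q$. Then
\[
\rho(t_1)^{\kappa-1}\le e^{-(\kappa-1)/(1+t_1)}\le e^{-Q/4},\qquad
\int_0^{t_1}\frac{\rho(s)^\kappa}{s^2}\,ds=\frac{\rho(t_1)^{\kappa-1}}{\kappa-1}.
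\]
Also $a(t_0)\le2^{-\kappa}\le1/\kappa$. Lemmas~\ref{lem:propagate} and~\ref{lem:tail} give
\[
D\le C(Q+1)\frac d\kappa+C(Q+2)e^{-Q/4}\Big(\frac1\kappa+11D\Big),
\]
with $C$ independent of $Q$. Choose $Q$ so that the coefficient of $D$ on the right is at most $1/2$.
Since $D$ is finite, the claim follows.
\end{proof}

\paragraph{Completing the Proof}
Let $p,t,\kappa$ be as in Theorem~\ref{thm:structure}, with $C_0$ large. Let $Y\sim\nu=p^{(t)}$, which is
log-concave, and put $\epsilon=\TV(\nu,\gamma)$. For a unit vector $u$, we have $|\langle Y,u\rangle|\le2$ with
probability at least $0.9$. Borell's lemma then gives $\E\langle Y,u\rangle^4\le C$.

By Cauchy--Schwarz, the first two moments of $\langle Y,u\rangle$ are within $C\sqrt\epsilon$ of $0$ and $1$.
Those of $\langle X,u\rangle$ are therefore within $C\sqrt\epsilon/t\le Ct^{C_0/2-1}\le1/10$ of $0$ and $1$.
So~\eqref{eq:normal} holds.

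Next, $\nu\le((1+t)/2\pi)^{d/2}$, so $\log(\nu/\gamma)(y)\le d+|y|^2/2$. Using
$z\log z-z+1\le|z-1|(1+\log_+z)$ and Cauchy--Schwarz,
\[
D(\nu)\le\int|\nu-\gamma|\,(1+d+|y|^2/2)\,dy\le Cd\sqrt\epsilon .
\]
On the other hand, \eqref{eq:entropy} gives $D(\nu)\ge t\,a(t/2)/9$. Since $t\le1/2$ and $\rho(t/2)\ge t^3$,
for large $C_0$ we obtain
\[
a(t/2)\le Ct^{C_0\kappa/2-1}\le\rho(t/2)^{C_1\kappa_0\kappa}.
\]
Lemma~\ref{lem:main}, with $t_0=t/2$ and with $\kappa_0\kappa$ in place of $\kappa$, gives $D(p)\le C_0d/\kappa$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $L$ be a random positive continuous function on $\R^d$ with $\E L(x)=1$ for all $x$. Put
\[
F(x_1,\dots,x_j)=\E\prod_{i\le j}L(x_i),\qquad \cZ=\int L\,d\gamma,\qquad p_L=L\gamma/\cZ .
\]

\begin{lemma}\label{lem:mixture}
Suppose that $F\ge1$ on all tuples and that the following hold.
\begin{enumerate}
\item[(i)] With probability at least $0.99$ over $\mathbf x\sim\gamma^{\otimes n}$, we have
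$\int F(\mathbf x,y)\,d\gamma(y)\le1+\frac1{100n}$. Also $\iint F(x,y)\,d\gamma(x)\,d\gamma(y)\le1.01$.
\item[(ii)] With probability at least $0.99$, the density $p_L$ is log-concave.
\item[(iii)] $\E\int\sqrt L\,d\gamma\le e^{-\Delta}/200$.
\end{enumerate}
Then, with probability at least $0.96$, $p_L$ is log-concave with $\TV(p_L,\gamma)\ge1-e^{-\Delta}$ and
$D(p_L)\ge\Delta$. No tester with $n$ samples distinguishes $\gamma$ from all such distributions.
\end{lemma}

\begin{proof}
By (i), $\cZ$ has mean $1$ and variance at most $0.01$, so $\cZ\ge1/4$ with probability at least $0.98$.
By (iii) and Markov's inequality, $\alpha:=\int\sqrt{p_L\gamma}\le e^{-\Delta}$ with probability at least $0.97$.
The first claim follows from (ii) and the inequalities $\TV(p_L,\gamma)\ge1-\alpha$ and $D(p_L)\ge-2\log\alpha$.

The mixture $\E\,p_L^{\otimes n}$ has density $\Lambda(\mathbf x)=\E[\cZ^{-n}\prod_iL(x_i)]$ with respect to
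$\gamma^{\otimes n}$. By H\"older's inequality,
\[
1\le F(\mathbf x)^{n+1}\le\Lambda(\mathbf x)\Big(\E\Big[\cZ\prod_iL(x_i)\Big]\Big)^n
=\Lambda(\mathbf x)\Big(\int F(\mathbf x,y)\,d\gamma(y)\Big)^n .
\]
So $\Lambda\ge0.99$ on a set of measure at least $0.99$, and the mixture is within total variation distance
$0.02$ of $\gamma^{\otimes n}$. A correct tester would reject the mixture with probability at least $0.64$ and
reject $\gamma^{\otimes n}$ with probability at most $1/3$. This is impossible.
\end{proof}

We use the Chernoff bound $\gamma(|x|^2\le d/2)\le e^{-d/11}$. By Anderson's inequality, every ball of radius
$\sqrt d/2$ also has $\gamma$-measure at most $e^{-d/11}$.

\paragraph{Part (a)}
Let $\beta=2\lceil20\Delta\rceil$, and let $\varphi$ be the density of $\cN(0,2\beta I)$. Let $\Pi$ be a Poisson
process on $\R^d\times(0,\infty)$ with Lebesgue intensity. Define
\begin{equation}\label{eq:smith}
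\xi(x)=\inf_{(z,u)\in\Pi}\frac u{\varphi(x-z)},\qquad L(x)=\frac{\xi(x)^\beta}{\beta!}.
\end{equation}
The field $1/\xi$ is Smith's process~\cite{Smi90}. The region $\{(z,u):u\le s\varphi(x-z)\}$ has volume $s$, so
$\xi(x)$ is a standard exponential variable. Hence $\E L(x)=1$, and
\[
\E\sqrt{L(x)}=\binom\beta{\beta/2}^{-1/2}\le2^{-\beta/4}\le e^{-\Delta}/200 .
\]
This is (iii).

The function $\beta\log\xi(x)-|x|^2/4$ is an infimum of affine functions, so it is concave. Almost surely it is
finite on $\mathbb Z^d$, and therefore everywhere. Thus $p_L$ is $\frac12$-strongly log-concave, which gives (ii).
Each $L(x)$ is a nonincreasing functional of $\Pi$, so $F\ge1$ by the Harris--FKG inequality for Poisson
processes~\cite[Chapter 20]{LP17}.

For an upper bound on $F$, take distinct points $x_1,\dots,x_j$ with Voronoi cells $V_1,\dots,V_j$. Restricting the
infimum for $\xi(x_i)$ to $z\in V_i$ can only increase it. The restricted infima are independent exponential
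variables with rates $\pi_i=\int_{V_i}\varphi(x_i-z)\,dz$. A union bound over the bisecting hyperplanes gives
\begin{equation}\label{eq:voronoi}
F(x_1,\dots,x_j)\le\prod_i\pi_i^{-\beta},\qquad
\pi_i\ge1-\frac12\sum_{l\ne i}e^{-|x_i-x_l|^2/(16\beta)} .
\end{equation}

Let $n=\lfloor e^{d/(400\beta)}\rfloor$ and $\delta_0=e^{-d/(64\beta)}$. With probability at least
$1-n^2e^{-d/11}$, the points $x_1,\dots,x_n$ are more than $\sqrt d$ apart. In that case any $y$ is within
$\sqrt d/2$ of at most one of them. If there is no such point, all $n+1$ rates are at least $1-n\delta_0$.
If there is one, two rates are at least $1/2-n\delta_0\ge1/4$ and the rest are at least $1-n\delta_0$. Therefore
\[
\int F(\mathbf x,y)\,d\gamma(y)\le(1-n\delta_0)^{-\beta(n+1)}\big(1+n\,16^\beta e^{-d/11}\big).
\]
For small $c$, the assumption $\Delta\le cd/\log d$ gives $\beta\le d/(250\log d)$. Then $\beta n^3\delta_0\le1/d$ and
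$n^216^\beta e^{-d/11}\to0$, so the right side is $1+o(1/n)$. The same estimate with $n=1$ holds for every $x$,
which completes (i). Since $\beta\le42\Delta$, Lemma~\ref{lem:mixture} proves part (a).

\paragraph{Part (b)}
Here we use a Gaussian $k$-spin field. Fix an even $k\ge12$ with $k>20b$. Let $n=\lfloor d^{k/20}\rfloor$ and
$\beta=\epsilon d$, where $\epsilon\le1/8$ will depend only on $k$. Let $J$ be a tensor of order $k$ with
independent standard Gaussian entries. Define
\[
u(x)=\frac x{\sqrt{d+|x|^2}},\qquad P(u)=\sqrt\beta\,\langle J,u^{\otimes k}\rangle-\frac\beta2|u|^{2k},
\qquad L(x)=e^{P(u(x))}.
\]
Then $\E L(x)=1$ and $F(x_1,\dots,x_j)=\exp\big(\beta\sum_{i<l}\langle u(x_i),u(x_l)\rangle^k\big)\ge1$.

By the usual net argument, the injective norm of $J$ is $O_k(\sqrt d)$ with probability at least $0.99$. On this
event, $|\nabla P|$ and $\|\nabla^2P\|$ are $O_k(\sqrt\epsilon\,d)$ on the unit ball. In any unit direction, the first and
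second derivatives of $u$ have norm at most $d^{-1/2}$ and $6/d$. Hence $\|\nabla^2\log L\|=O_k(\sqrt\epsilon)$,
which is at most $1$ for small $\epsilon$. This gives (ii).

We have $\E\sqrt{L(x)}=\exp(-\beta|u(x)|^{2k}/8)$, and $|u(x)|^2\ge1/5$ when $|x|\ge\sqrt d/2$. So
$\E\int\sqrt L\,d\gamma\le\exp(-\epsilon5^{-k}d/8)+e^{-d/11}$. This gives (iii) with $\Delta=\delta d$, for some
$\delta=\delta(k)>0$ and all large $d$.

For fixed $x$ and $y\sim\gamma$, we have $|\langle u(x),u(y)\rangle|\le|g|/\sqrt d$ for a standard normal $g$.
So with probability $1-o(1)$, all pairs satisfy $|\langle u(x_i),u(x_l)\rangle|\le d^{-1/4}$. The Gram matrix of the
vectors $u(x_i)^{\otimes(k-2)/2}$ then has norm at most $1+nd^{-(k-2)/8}\le2$. Writing
$c_i=\langle u(x_i),u(y)\rangle$, we get $\sum_ic_i^{k-2}\le2$ for every $y$, and hence $\sum_ic_i^k\le2\max_ic_i^2$.
Splitting according to whether $\max_i|c_i|\le d^{-1/4}$,
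\[
\int F(\mathbf x,y)\,d\gamma(y)\le e^{\beta n^2d^{-k/4}}
\Big(e^{\beta nd^{-k/4}}+n\,\E\big[e^{g^2/4}\one\{|g|>d^{1/4}\}\big]\Big).
\]
The expectation is $O(e^{-\sqrt d/4})$, and $\beta n^3d^{-k/4}\le d^{1-k/10}\to0$. So the right side is $1+o(1/n)$.
Again the estimate with $n=1$ holds for every $x$. This gives (i), and Lemma~\ref{lem:mixture} proves part (b). \qed

\section{Proof of Theorem~\ref{thm:moments}}

\paragraph{Upper Bound}
For $2\le k<2C_0$, the bound is the slicing theorem~\cite{KL25,BM11}. Let $k\ge2C_0$ and $\kappa=k/(2C_0)$.
The map $y\mapsto\gamma(\cdot-y)$ is smooth from $\R^d$ to $L^1(\R^d)$, and its derivatives of each order are
bounded. Expand it to order $k$ at $0$, substitute $y=\sqrt t\,X$, and take expectations. The polynomial terms
are the same for $X\sim p$ and $X\sim\gamma$. So $\TV(p^{(t)},\gamma)=O(t^{(k+1)/2})$ as $t\to0$, with a constant that
depends on $p$, $d$ and $k$. For small enough $t$, this is at most $t^{k/2}d^{-C_0}=(t^\kappa/d)^{C_0}$.
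Theorem~\ref{thm:structure} gives $D(p)\le2C_0^2\,d/k$.

\paragraph{Lower Bound}
We show that there is an absolute $s>0$ such that, for all large $m$ and all $k\le sm$, some log-concave $p$ on
$\R^m$ has Gaussian moments up to degree $k$ and $D(p)\ge1/2$. This suffices. Indeed, take $m$ to be a large constant
multiple of $k$, form the product of $\lfloor d/m\rfloor$ copies of $p$, and make the remaining coordinates standard
Gaussian.

Use~\eqref{eq:smith} in dimension $m$, with $\Delta=1$ and $\beta=40$. By Section~\ref{sec:lower},
$\TV(p_L,\gamma)\ge1-1/e$ with probability at least $0.96$. By~\eqref{eq:voronoi},
$0\le F(x,y)-1\le Ce^{-c|x-y|^2}$, so $F-1$ has norm at most $e^{-cm}$ in $L^2(\gamma\otimes\gamma)$. For every
$f\in L^2(\gamma)$, it follows that
\begin{equation}\label{eq:weak}
\E\Big(\int f\,(L-1)\,d\gamma\Big)^2=\iint f(x)f(y)\,(F(x,y)-1)\,d\gamma(x)\,d\gamma(y)\le e^{-cm}\|f\|_2^2 .
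\end{equation}
So the low-degree moments are nearly correct. We now correct them exactly.

Let $h_\alpha$, $|\alpha|\le k$, be the orthonormal Hermite polynomials. Each of the following is at most
$\mathrm{poly}(m)\,e^{\epsilon(s)m}$, where $\epsilon(s)\to0$ as $s\to0$.
\begin{itemize}
\item Their number, $\binom{m+k}k$.
\item The norms $\|h_\alpha h_{\alpha'}\|_2$, which are at most $3^k$ by hypercontractivity.
\item The size of $h_\alpha$ and its first two derivatives on $\{|x|\le3\sqrt m\}$. This follows from
$\partial_jh_\alpha=\sqrt{\alpha_j}\,h_{\alpha-e_j}$ and Mehler's formula
$\sum_{\alpha\in\mathbb N^m}s^{|\alpha|}h_\alpha(x)^2=(1-s^2)^{-m/2}e^{s|x|^2/(1+s)}$.
\end{itemize}

Let $\zeta:\R^m\to[0,1]$ be a smooth radial cutoff, equal to $1$ for $|x|\le2\sqrt m$ and to $0$ for
$|x|\ge3\sqrt m$, with $|\nabla\zeta|,\|\nabla^2\zeta\|\le C$. Define
\[
G_{\alpha\alpha'}=\int\zeta h_\alpha h_{\alpha'}L\,d\gamma,\qquad z_\alpha=\int h_\alpha(1-L)\,d\gamma .
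\]
Apply~\eqref{eq:weak}, the bound $\gamma(|x|>2\sqrt m)\le e^{-cm}$, and Markov's inequality. For all small $s$ and large
$m$, they give $\|G-I\|_F+|z|\le e^{-c'm}$ with probability at least $1/2$, where $c'>0$ is absolute.
Fix an $L$ for which this holds and $\TV(p_L,\gamma)\ge1-1/e$. Put
\[
P=\sum_\alpha(G^{-1}z)_\alpha h_\alpha,\qquad p=(1+\zeta P)\,L\gamma .
\]
Then $\int h_\alpha\,p=\int h_\alpha L\,d\gamma+z_\alpha=\int h_\alpha\,d\gamma$ for all $|\alpha|\le k$, including $\alpha=0$.

For small enough $s$, the function $\zeta P$ and its first two derivatives tend to zero uniformly as $m\to\infty$.
So $p$ is a probability density with the required moments, and $\nabla^2\log(1+\zeta P)\preceq I/2$. Since $p_L$ is
$\frac12$-strongly log-concave, $p$ is log-concave. Finally, $\TV(p,p_L)=o(1)$, so $\TV(p,\gamma)\ge1/2$.
Pinsker's inequality gives $D(p)\ge1/2$. \qed

\end{document}
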